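\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\title{\LARGE \bf
Convex Optimal Steady-State Regulation Without Forecasts:\\
Gradient Feedback for Unknown Almost Periodic Exo-Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
When constraints are active, or a cost involves more variables than there are inputs, the pointwise minimizer of the cost is in general not a trajectory of the plant. The best steady state then solves an infinite-horizon optimal control problem and depends on the future of the exo-system. We show that one causal regulator converges to this perfect-forecast optimum for every almost periodic exo-system. It measures the state and the cost gradient, and knows the constraints, the plant up to an additive disturbance, and two curvature bounds. It has no model of the cost or the exo-system, and its memory grows with time. The result covers stabilizable, left-invertible linear plants without imaginary-axis zeros, with a strongly convex output cost and strictly feasible compact convex state and input constraints, which are met asymptotically. It also covers contracting nonlinear plants with input constraints whose accumulated cost is strongly convex in the input. For a minimal exo-system of zero entropy that is not almost periodic, we show that every causal regulator can fail.
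\end{abstract}

\section{Introduction}\label{sec:intro}
Output regulation asks for a feedback law that removes the effect of an exo-system from a given output. Its basic tool is the internal model, introduced for linear systems in \cite{francis} and carried over to nonlinear systems, together with the regulator equation, in \cite{isidori}. For minimum-phase plants, \cite{marconi} proved that regulators exist without an immersion condition. Linear exo-systems with finitely many unknown frequencies are handled by adaptation in \cite{serrani} and by nonadaptive learning in \cite{wang}.

In optimal steady-state regulation (OSSR) the target is specified through a cost. For constant disturbances it is an optimal equilibrium \cite{jokic,lawrence,hauswirth}. For time-varying disturbances, Bianchin and Van Scoy \cite{bianchin} use an internal model to track, locally and exactly, the input that would be optimal if the disturbance were frozen. He et al.\ \cite{he}, whose paper is our starting point, track the pointwise minimizer of a strongly convex cost of a scalar output. Their two-layer design is global and is driven by the measured gradient. It rests on a Generalized Regulator Equation (GRE) and on immersion conditions, and they leave constraints and unknown exo-systems open. In the absence of a plant, \cite{tripathi} identifies linear dynamics of the cost parameters from gradient measurements.

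All of these targets are defined one instant at a time. Once the input is bounded or penalized, such a target may be infeasible or far from optimal. A storage unit, for example, should be charged \emph{before} the price rises. The right target is the trajectory that would be chosen with a perfect forecast. Predictive control approximates it when forecasts are supplied \cite{grune,li}. Without forecasts, online control competes with restricted classes of policies or with steady states \cite{agarwal,hebbar}. Repetitive control and learning control \cite{hara,chu,liao} use a task that repeats with a known period. This leaves the question whether gradient feedback can reach the perfect-forecast optimum when the cost and the exo-system are unknown and the task never repeats.

In this paper we answer the question positively for every almost periodic exo-system and for two classes of convex problems (Theorem \ref{th:main}). The first consists of stabilizable, left-invertible linear plants without imaginary-axis zeros, under strictly feasible convex state and input constraints. The second consists of contracting nonlinear plants with input constraints and a strongly convex accumulated cost. The plant may be underactuated and non-minimum-phase. Unlike in \cite{he}, it must be known up to an additive disturbance, its whole state is measured, and an upper curvature bound is needed. The state converges pointwise in time, with no forecast, immersion condition, dither, or bound on the number of frequencies. We also show that compactness of the exo-system, which is all that \cite{he} requires of it beyond immersion, is not enough for this target (Theorem \ref{th:no}).

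Several ingredients are known. Replaying a projected gradient correction of a past trajectory is the idea of optimization-based learning control \cite{chu,liao}. Screening candidates on recorded data goes back to unfalsified control \cite{safonov}. The existence of the target is a turnpike theorem in the tradition of \cite{zaslavski}, and our use of strict feasibility follows \cite{robinson}. Two ingredients are new. One is a locality estimate, which keeps the contraction factor of the gradient step on time windows of fixed length despite state constraints. The other is a rule that finds better and better almost periods of a signal that is never observed, while the transients caused by the search vanish.

Section \ref{sec:problem} states the problem and the assumptions. Section \ref{sec:main} designs the two layers and proves both theorems. Section \ref{sec:examples} solves two examples in closed form, and Section \ref{sec:conclusion} concludes.

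\section{Problem Formulation}\label{sec:problem}
We study the system
\begin{equation}\label{eq:plant}
\begin{cases}
\dot w=s(w)\\
\dot x=f(x,u)+d(w)\\
y=Cx+Du
\end{cases}
\end{equation}
with state $x\in\R^{n_x}$, input $u\in\R^{n_u}$, regulated output $y$, and running cost $F(x,u,w)$. All maps are smooth. The exogenous state lies in a compact set $\W$, invariant in both time directions. A compact convex set $\V\subset\R^{n_x+n_u}$ describes the constraints, and a trajectory $(x,u)$ of \eqref{eq:plant} is \emph{admissible} if it lies in $\V$ almost everywhere.

For a signal $h$ and a compact interval $I$, write
\[
[h]_t^2=\int_t^{t+1}|h|^2,\qquad
\langle h\rangle_I^2=\frac1{|I|}\int_I|h|^2 .
\]
Fix a solution $w(\cdot)$. A planner who knows $F$, $d$ and $w(\cdot)$ on $I$ solves
\begin{equation}\label{eq:PI}
\min\Big\{\int_I F(x,u,w)\,dt:\ (x,u)\text{ admissible on }I\Big\}.
\end{equation}
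Denote a solution by $(x^I,u^I)$ and its output by $y^I$. An admissible trajectory $(x^*,u^*)$ on $\R$, with output $y^*$, is the \emph{optimal steady state} if $x^I(t)\to x^*(t)$ and $[y^I-y^*]_t\to0$ for every $t$ as $I$ exhausts $\R$. Its existence is proved in Lemma \ref{lem:gre}.

\begin{problem}\label{prob}
Find a causal regulator such that, for every $w(0)\in\W$ and every permitted $x(0)$, the signals $x$ and $u$ are bounded and, as $t\to\infty$,
\begin{gather*}
x(t)-x^*(t)\to0,\qquad [y-y^*]_t\to0,\\
\operatorname{dist}\big((x(t),u(t)),\V\big)\to0 .
\end{gather*}
\end{problem}

For $D=0$ this gives $y(t)-y^*(t)\to0$. We work under three assumptions.

\begin{assumption}\label{A:exo}
Every solution $w(\cdot)$ in $\W$ is almost periodic in the sense of Bohr, that is, its translates form a relatively compact set in the uniform norm on $\R$.
\end{assumption}

\begin{remark}
Assumption \ref{A:exo} holds for every linear exo-system on a compact invariant set, for limit cycles, and for families of periodic orbits or quasi-periodic tori whose frequencies depend on the initial condition.
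\end{remark}

\begin{assumption}\label{A:plant}
There are $0<\omega_{\min}\le\omega_{\max}$ for which one of the following two cases holds.

\emph{Case (L).} Here $f=Ax+Bu$, the pair $(A,B)$ is stabilizable, and
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{pmatrix}A-\mathrm i\Omega I&B\\ C&D\end{pmatrix}=n_x+n_u
\quad\forall\,\Omega\in\R .
\end{equation}
The cost has the form $F(y,w)$, with $\omega_{\min}I\le\nabla_y^2F\le\omega_{\max}I$. There is $\varsigma>0$ such that, along every $w(\cdot)$, some trajectory on $\R$ has its $\varsigma$-neighborhood in $\V$ at all times. The state $x(0)$ is arbitrary, and both end states in \eqref{eq:PI} are free.

\emph{Case (N).} Here $y=u$ and $\V=\mathcal X\times\mathcal U$. The set $\mathcal X$ contains $x(0)$ and is forward invariant under inputs in $\mathcal U$. For some $P>0$ and $\sigma>0$,
\begin{equation}\label{eq:contr}
Pf_x+f_x^\top P\le-2\sigma P\quad\text{on }\V .
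\end{equation}
The initial state in \eqref{eq:PI} is any prescribed point of $\mathcal X$, so the integral is a functional $J(u)$. At every $\mathcal U$-valued input, the second variation of $J$, as an operator on $L^2(I)$, lies between $\omega_{\min}$ and $\omega_{\max}$. This holds for all intervals, initial states and $w(\cdot)$.
\end{assumption}

\begin{remark}
Condition \eqref{eq:rank} allows unstable zeros and more outputs than inputs, and it is automatic for $y=\operatorname{col}(x,u)$. The last condition of Case (N) is the dynamic form of strong convexity of the reduced cost. Under the other conditions of that case, it holds for any smooth cost to which a sufficiently large multiple of $|u|^2$ is added, by the bound \eqref{eq:kernel} below.
\end{remark}

\begin{assumption}\label{A:meas}
The regulator knows $f$, $C$, $D$, $\V$, $\omega_{\min}$ and $\omega_{\max}$. It measures $x$ and
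\[
g(t)=\nabla F(x(t),u(t),w(t))+\nu(t),
\]
where the error $\nu$ is bounded and tends to zero. The gradient is taken in $y$ in Case (L). In Case (N) it is taken in $(x,u)$, and we write $g=(g_x,g_u)$.
\end{assumption}

Thus $s$, $\W$, $d$ and $F$ are unknown. The past values of $d(w(t))=\dot x-f(x,u)$ can be recovered from the measurements.

\section{Main Results}\label{sec:main}
We keep the division into two layers used in \cite{he}. The optimization layer improves the recorded past by one gradient step and replays the result with a delay. The control layer tracks this reference.

\subsection{Design of optimization layer}
Set
\[
\eta=\frac{2}{\omega_{\min}+\omega_{\max}},\qquad
q=\frac{\omega_{\max}-\omega_{\min}}{\omega_{\max}+\omega_{\min}}<1 .
\]
A \emph{record} on $I$ is a trajectory together with its measured gradient. In Case (L) it need not be admissible. From a record we compute an admissible trajectory $(x^+,u^+)$ on $I$, with output $y^+$, called its \emph{update}.

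In Case (L), the update is any admissible trajectory, for the recorded disturbance, that minimizes
\begin{equation}\label{eq:updL}
\int_I|y^+-(y-\eta g)|^2\,dt .
\end{equation}
One exists because the admissible trajectories form a nonempty, convex, weakly compact subset of $L^2(I)$. In Case (N), let
\begin{equation}\label{eq:updN}
\begin{aligned}
-\dot\lambda&=f_x^\top\lambda+g_x,\qquad \lambda(\max I)=0,\\
u^+&=\operatorname{Proj}_{\mathcal U}\big(u-\eta(g_u+f_u^\top\lambda)\big),
\end{aligned}
\end{equation}
with the Jacobians evaluated on the record. Then $x^+$ is the response to $u^+$ from the recorded initial state.

In both cases $y\mapsto y^+$ is a projected gradient step for the strongly convex problem \eqref{eq:PI}. Hence $y^I$ exists, is unique, and is a fixed point when $\nu=0$. Moreover,
\begin{equation}\label{eq:global}
\langle y^+-y^I\rangle_I\le q\,\langle y-y^I\rangle_I+c\sup_I|\nu| ,
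\end{equation}
where $c$ is independent of $I$, and in Case (N) the solution $y^I$ starts from the recorded initial state.

Inequality \eqref{eq:global} controls only an average over $I$, which may hide rare large errors. The next two lemmas give local information. For $T\ge2$ define
\[
\chi_{t,T}(t')=\max\{0,1-|t'-t|/T\},\quad
\|h\|_{t,T}=\|\chi_{t,T}h\|_{L^2},
\]
so that $[h]_t\le2\|h\|_{t,T}$. For two trajectories, driven by possibly different solutions $w_1,w_2$, a prefix $\delta$ denotes the first minus the second. Lemmas \ref{lem:state}--\ref{lem:ap} are proved in the Appendix.

\begin{lemma}\label{lem:state}
Under Assumption \ref{A:plant}, for all $R,\eps>0$ there are $\ell,c>0$ such that any two trajectories on $[t-\ell,t+\ell]$ that are bounded by $R$, and admissible in Case (N), satisfy
\[
|\delta x(t)|\le\eps+c\int_{t-\ell}^{t+\ell}\big(|\delta y|+|\delta d|\big).
\]
\end{lemma}

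\begin{lemma}\label{lem:local}
Under Assumption \ref{A:plant}, for all $R,\eps>0$ there are $\ell\ge T\ge2$ and $\gamma>0$ with the following property. Take two records, with $x_i,u_i,\nu_i$ bounded by $R$, on intervals that both contain $[t-\ell,t+\ell]$. If $|\delta w|,|\nu_1|,|\nu_2|\le\gamma$ on this window, then
\begin{equation}\label{eq:local}
\|y_1^+-y_2^+\|_{t,T}\le q\,\|y_1-y_2\|_{t,T}+\eps .
\end{equation}
\end{lemma}

The same window appears on both sides of \eqref{eq:local}, and its length does not depend on the lengths of the records. The estimate can therefore be iterated.

\begin{lemma}\label{lem:gre}
Under Assumption \ref{A:plant}, the optimal steady state exists along every $w(\cdot)$, and the following hold.

(i) For every $\eps>0$ there is $\ell$ such that $|x^I(t)-x^*(t)|+[y^I-y^*]_t\le\eps$ whenever $[t-\ell,t+\ell]\subset I$.

(ii) There are continuous maps $\pi_x:\W\to\R^{n_x}$ and $\pi_y:\W\to L^2(0,1)$ with $x^*(t)=\pi_x(w(t))$ and $y^*(t+\cdot)=\pi_y(w(t))$.

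(iii) For a single record as in Lemma \ref{lem:local}, with $|\nu|\le\gamma$ on the window,
\[
\|y^+-y^*\|_{t,T}\le q\,\|y-y^*\|_{t,T}+\eps .
\]
\end{lemma}

\begin{remark}
The maps $\pi_x,\pi_y$ take the place of the solution of the GRE in \cite{he}. If, in Case (L), some admissible trajectory on $\R$ has $\nabla F\equiv0$, it solves every problem \eqref{eq:PI}, and the two notions agree. In general $\nabla F$ does not vanish in steady state. By (i), no admissible trajectory, causal or not, has a smaller long-run average cost than $(x^*,u^*)$.
\end{remark}

A delay is useful if it nearly preserves the signal $p^*=\operatorname{col}(y^*,d(w))$. The next lemma shows that such delays exist and that averages suffice to recognize them.

\begin{lemma}\label{lem:ap}
Let Assumptions \ref{A:exo} and \ref{A:plant} hold, and fix $w(\cdot)$. For integers $\tau\ge1$ and intervals $I$ with integer ends, the limit
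\[
Q(\tau)=\frac1\tau+\lim_{|I|\to\infty}\langle p^*-p^*(\cdot-\tau)\rangle_I
\]
exists, uniformly in $\tau$ and in the position of $I$. Furthermore $\inf_\tau Q(\tau)=0$, and $Q(\tau_j)\to0$ implies
\begin{equation}\label{eq:ap}
\tau_j\to\infty,\qquad \sup_t\,[p^*-p^*(\cdot-\tau_j)]_t\to0 .
\end{equation}
\end{lemma}

We now define the reference. Divide time into the \emph{stages} $I_n=[n^3,(n+1)^3]$, $n\ge1$. Stage $n$ uses an integer delay $\tau_n\in[1,n]$. At each integer time $k\ge1$, the layer computes the update $(x_k^+,u_k^+)$ of the record on $[0,k]$, which we call the \emph{plan} made at time $k$. For $t\in[k,k+1)\subset I_n$ it outputs
\begin{equation}\label{eq:ref}
(x^r,u^r)(t)=(x_k^+,u_k^+)(t-\tau_n).
\end{equation}
On $[0,1)$ the reference is any fixed point of $\V$. Put $y^r=Cx^r+Du^r$.

It remains to choose the delays. The function $Q$ is unknown, since $y^*$ is never observed. At the end of stage $n$, let $y^+$ be the update of the record on $I_n$ alone, let $p=\operatorname{col}(y,d(w))$, and compute
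\begin{equation}\label{eq:scores}
\begin{aligned}
E_n&=\frac{\langle y-y^+\rangle_{I_n}}{1-q}+\frac1n,\\
Q_n(\tau)&=\frac1\tau+\langle p-p(\cdot-\tau)\rangle_{I_n},\quad 1\le\tau\le n,\\
S_n&=Q_n(\tau_n)+2E_n .
\end{aligned}
\end{equation}
Let $(\vartheta_j)_{j\ge1}=(1,\,1,2,\,1,2,3,\dots)$. Starting from $\tau_1=1$, apply two rules.

\emph{(R1)} For $n=2j$, take $\tau_n=\vartheta_j$ if $Q_{n-1}(\vartheta_j)\le2S_{n-1}$, and $\tau_n=\tau_{n-1}$ otherwise.

\emph{(R2)} For odd $n>1$, take $\tau_n=\tau_m$, where $m<n$ minimizes $S_m$.

\begin{remark}
Up to vanishing terms, $E_n$ bounds the distance of the record from $y^*$, and $S_n$ bounds $Q(\tau_n)$. Rule (R2) uses the best delay found so far to produce a long and accurate record. Rule (R1) tries a new delay only if that record fails to rule it out.
\end{remark}

\subsection{Design of control layer}
In Case (L) choose $K$ so that $A_K=A+BK$ is Hurwitz, and in Case (N) take $K=0$. The control law is
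\begin{equation}\label{eq:control}
u=u^r+K(x-x^r).
\end{equation}
The reference lies in the compact set $\V$. Hence $x$ and $u$ are bounded, whatever the measurements and the delays are. We fix a common bound $R$ for these signals, for $\nu$ and for $\V$.

Given integers $t_j\to\infty$, we say that a signal \emph{vanishes near} $t_j$ if its translates by $t_j$ tend to zero in $L^2$ on every bounded interval. For states we require uniform convergence on such intervals.

In Case (N) we have $y=y^r$. In Case (L) the error $\tilde x=x-x^r$ is bounded, $y-y^r=(C+DK)\tilde x$, and between integer times
\[
\dot{\tilde x}=A_K\tilde x+d(w(t))-d(w(t-\tau_n)).
\]
Variation of constants and \eqref{eq:ap} give the following tracking property.

\emph{(T)} Suppose that $Q$ tends to zero along the delays in use near $t_j$, and that the jump of $x^r$ at $t_j+i$ tends to zero for each fixed integer $i$. Then $y-y^r$ vanishes near $t_j$, and in Case (L) so does $\tilde x$.

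\begin{lemma}\label{lem:step}
Let Assumptions \ref{A:exo}--\ref{A:meas} hold. Let $t_j\in I_{n_j}$ be integers whose distance from both ends of $I_{n_j}$ tends to infinity, and suppose that $Q(\tau_{n_j})\to0$. Then the conclusion of (T) holds near $t_j$. For every $\eps>0$, with $T$ from Lemma \ref{lem:local},
\begin{equation}\label{eq:step}
\|y-y^*\|_{t_j,T}\le q\,\|y-y^*\|_{t_j-\tau_{n_j},T}+\eps+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Write $\tau=\tau_{n_j}$ and fix an integer $i$. The plans made at $t_j$ and $t_j+i$ come from records that coincide where both are defined. Since $\tau\to\infty$ and $t_j-\tau\to\infty$, both records cover a window of diverging length around $t_j-\tau$. By Lemma \ref{lem:local}, with arbitrarily small tolerance, the difference of the planned outputs vanishes near $t_j-\tau$. By Lemma \ref{lem:state}, so does the difference of the planned states.

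Consequently the jumps of $x^r$ tend to zero, and (T) applies. Also, $y^r-y^+_{t_j}(\cdot-\tau)$ vanishes near $t_j$. Using \eqref{eq:ap} we get
\[
\|y-y^*\|_{t_j,T}=\|y^+_{t_j}-y^*\|_{t_j-\tau,T}+o(1),
\]
and Lemma \ref{lem:gre}(iii) gives \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumptions \ref{A:exo}--\ref{A:meas}, the regulator \eqref{eq:ref}--\eqref{eq:control} with rules (R1) and (R2) solves Problem \ref{prob}. In particular,
\[
\int_t^{t+1}|F(x,u,w)-F(x^*,u^*,w)|\to0\quad\text{as }t\to\infty .
\]
In Case (N) the constraints hold at all times. In Case (L) with $A$ Hurwitz and $K=0$, the input stays at all times in the projection of $\V$ onto $\R^{n_u}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the estimates are reliable.} Let $a_n=\langle y-y^*\rangle_{I_n}$. Lemma \ref{lem:gre}(i) gives $\langle y^{I_n}-y^*\rangle_{I_n}\to0$. With \eqref{eq:global} and the triangle inequality,
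\begin{equation}\label{eq:cert}
a_n-o(1)\le E_n\le\frac{1+q}{1-q}\,a_n+o(1).
\end{equation}
Since $n/|I_n|\to0$, shifting $I_n$ by $\tau\le n$ changes $a_n$ by $o(1)$. Lemma \ref{lem:ap} then yields
\begin{equation}\label{eq:est}
\max_{1\le\tau\le n}|Q_n(\tau)-Q(\tau)|\le2E_n+o(1).
\end{equation}

\emph{Step 2: good delays receive small scores.} Consider stages $n_j\to\infty$ with $Q(\tau_{n_j})\to0$. Call a sequence of integers $t_j\in I_{n_j}$ \emph{interior} if
\[
(t_j-n_j^3)/n_j\to\infty,\qquad (n_j+1)^3-t_j\to\infty .
\]
If $t_j$ is interior, so are $t_j-\tau_{n_j}$ and $t_j+i$ for fixed $i$. Applying \eqref{eq:step} $M$ times gives
\[
\limsup_j\|y-y^*\|_{t_j,T}\le c\,q^M\sqrt T+\frac{\eps}{1-q}.
\]
Let first $M\to\infty$ and then $\eps\to0$. It follows that $y-y^*$ vanishes near every interior sequence.

The times between $n^3+n^{3/2}$ and $(n+1)^3-n$ fill all but a vanishing fraction of $I_n$, and every sequence of such integer times is interior. Hence $a_{n_j}\to0$. By \eqref{eq:cert} and \eqref{eq:est}, $S_{n_j}\to0$.

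\emph{Step 3: all delays become good.} Suppose that $S_*=\inf_nS_n>0$, and take an integer $\vartheta$ with $Q(\vartheta)<S_*$. For all large $n=2j$ with $\vartheta_j=\vartheta$, \eqref{eq:est} gives
\[
Q_{n-1}(\vartheta)\le S_*+2E_{n-1}\le2S_{n-1}.
\]
So (R1) uses $\vartheta$ infinitely often. Because $\inf Q=0$, we can pick stages $n_j\to\infty$ with $Q(\tau_{n_j})\to0$. Step 2 gives $S_{n_j}\to0$, a contradiction. Thus $S_*=0$.

Every $S_m$ is positive. Therefore the index $m$ selected by (R2) tends to infinity, and its score tends to zero. By \eqref{eq:est}, $Q(\tau_m)\le S_m+o(1)$, so $Q(\tau_n)\to0$ along odd $n$. By Step 2, $S_n\to0$ along odd $n$. For even $n$, either $\tau_n=\tau_{n-1}$, or
\[
Q(\tau_n)\le Q_{n-1}(\tau_n)+2E_{n-1}+o(1)\le3S_{n-1}+o(1).
\]
We conclude that $Q(\tau_n)\to0$ along all $n$.

\emph{Step 4: switching transients vanish.} Near the switching time $n^3$, the reference consists of pieces of plans evaluated near $n^3-\tau_{n-1}$ and near $n^3-\tau_n$. By Step 3, both sequences are interior to $I_{n-1}$, so $y-y^*$ vanishes near them. Fix an integer $i$. By Lemma \ref{lem:gre}(iii) and then Lemma \ref{lem:state}, the errors $y^+_{n^3+i}-y^*$ and $x^+_{n^3+i}-x^*$ also vanish near both sequences.

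Moreover, \eqref{eq:ap} and Lemma \ref{lem:state} give $\sup_t|x^*(t)-x^*(t-\tau_n)|\to0$. Hence $x^r-x^*$ and $y^r-y^*$ vanish near $n^3$. As $x^*$ is continuous, the jumps of $x^r$ there tend to zero. So (T) applies, and $y-y^*$ vanishes near $n^3$.

\emph{Step 5: conclusion.} Fix $\eps$ and the corresponding $T$. Let $L$ be the upper limit of $\|y-y^*\|_{t,T}$ over integers $t\to\infty$, attained along $t_j$. Passing to a subsequence, the distance from $t_j$ to the set of switching times is bounded or tends to infinity. In the first case $L=0$ by Step 4. In the second, \eqref{eq:step} gives $L\le qL+\eps$. Thus $L\le\eps/(1-q)$.

Since $\eps$ is arbitrary, $[y-y^*]_t\to0$, and Lemma \ref{lem:state} gives $x-x^*\to0$. In Case (L), the same alternative shows that $\tilde x$ vanishes near every sequence of times. Hence $\operatorname{dist}((x,u),\V)\le(1+|K|)|\tilde x|\to0$. The claim on the cost holds because $F$ is Lipschitz in $(x,y)$ on bounded sets. The last two claims hold because $u=u^r$ when $K=0$.
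\end{proof}

\begin{remark}
The error $\nu$ lets one place an unknown plant behind the regulator. Run Case (L) on the simulated model $\ddot\xi=v$, with output $\xi$ and a box around the origin for $(\xi,\dot\xi,v)$. Suppose that an inner controller keeps the physical plant bounded and drives its output $y_p$ to any reference with bounded $\xi,\dot\xi,\ddot\xi$. Funnel control \cite{berger} does this for the lower-triangular plants of \cite{he} when $\dot y_p$ is measured. Then $\nu=\nabla F(y_p,w)-\nabla F(\xi,w)$ tends to zero, and $y_p$ converges to the constrained optimum of the model. This is the target of \cite{he} whenever that target fits in the box.
\end{remark}

\subsection{Limitation imposed by the exo-system}
Lemma \ref{lem:gre} holds for every compact exo-system, but Theorem \ref{th:main} does not. Recall that $\W$ is \emph{minimal} if every orbit is dense in it.

\begin{theorem}\label{th:no}
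There is a smooth exo-system with a compact minimal set $\W\subset\R^3$ of zero topological entropy, and a smooth function $\varphi$, with the following property. Let
\begin{equation}\label{eq:ex}
\dot x=u,\quad y=\operatorname{col}(x,u),\quad
F=\tfrac12(x-\varphi(w))^2+\tfrac12u^2,
\end{equation}
with $\V=[-2,2]^2$ and $\nu=0$. Then Case (L) holds, but no deterministic causal regulator measuring $x$ and $g$ solves Problem \ref{prob}, even if it knows everything except $w(0)$.
\end{theorem}
\begin{proof}
Embed the suspension of Smale's horseshoe \cite{smale}, with return time one, in a solid torus in $\R^3$. The points of the invariant Cantor set in the cross-section are labeled by their itineraries $(\epsilon_k)\in\{0,1\}^{\mathbb Z}$ through two disjoint rectangles. Let $\W$ consist of the orbits whose labels lie in a Sturmian shift \cite{morse}. This shift is minimal, has zero entropy and contains no periodic sequence.

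Take a smooth $\beta\not\equiv0$ with $0\le\beta\le1$ and support in $(0,1/2)$. In flow-box coordinates, multiply $\beta$ by a cutoff equal to $0$ on the first rectangle and $1$ on the second. This gives a smooth $\varphi$ with
\[
\varphi(w(t))=\sum_k\epsilon_k\beta(t-k)
\]
for $w(0)\in\W$ in the cross-section.

Without constraints, \eqref{eq:PI} is solved by $-\ddot x+x=\varphi$ with $\dot x=0$ at both ends. The solution is the convolution of $\mathrm e^{-|t|}/2$ with the extension of $\varphi$ by reflections. It satisfies $|x|,|\dot x|\le1$, so the constraints are inactive and
\begin{equation}\label{eq:conv}
x^*(t)=\frac12\int_\R\mathrm e^{-|t-t'|}\varphi(w(t'))\,dt' .
\end{equation}

Fix a regulator and $x(0)$. Then $x(k)$ is determined by the word $\epsilon_0\dots\epsilon_{k-1}$. So is the contribution $m$ of $[0,k]$ to $x^*(k)$. Negative times contribute between $0$ and $\mathrm e^{-k}/2$. Times after $k$ contribute $b\sum_{j\ge0}\mathrm e^{-j}\epsilon_{k+j}$, where $b=\frac12\int\mathrm e^{-t}\beta(t)\,dt>0$. Since $1/(\mathrm e-1)<0.6$, for large $k$,
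\[
\epsilon_k=0\Rightarrow x^*(k)\le m+0.6b,\qquad
\epsilon_k=1\Rightarrow x^*(k)\ge m+b .
\]
If both symbols can follow the word, one of them therefore forces $|x(k)-x^*(k)|\ge b/5$, whatever comes later.

Every word of the shift extends to a word that both symbols can follow. Otherwise it would have a unique infinite continuation. By minimality it would recur in that continuation, which would then be periodic. So we can force an error of at least $b/5$ at infinitely many times. By compactness, one label in the shift has all the chosen words as prefixes. Along its orbit, $x-x^*\not\to0$.
\end{proof}

\section{Examples}\label{sec:examples}
\emph{A cost on the input.} Consider \eqref{eq:ex} with $\varphi(w(t))=\sin\Omega t$, $\Omega>0$, and a box $\V$ large enough to be inactive. The pointwise condition $\nabla F=0$ asks for $x=\sin\Omega t$ and $u=0$, so it has no solution. By \eqref{eq:conv},
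\[
x^*(t)=\frac{\sin\Omega t}{1+\Omega^2},
\]
with average cost $\Omega^2/(4+4\Omega^2)$. Following the frozen optimal equilibrium $x=\sin\Omega t$ costs $\Omega^2/4$, which is larger by the factor $1+\Omega^2$.

\emph{A bound on the input.} Let $\dot y=u$, $|u|\le1$, $|y|\le2$, and
\[
F=\tfrac12(y-a\sin t)^2,\qquad a>\pi/2 .
\]
This cost is of the kind treated in \cite{he}. We claim that $y^*$ is the triangular wave $\bar y(t)=\arcsin(\sin t)$. Put $\lambda(t)=\int_{-\pi/2}^t(\bar y-a\sin)$. For $|t|\le\pi/2$,
\[
\lambda(t)=a\cos t-\tfrac12(\pi^2/4-t^2)\ge0,
\]
because $\cos t\ge(\pi^2/4-t^2)/\pi$ there. Also $\lambda(t+\pi)=-\lambda(t)$, so $\lambda\dot{\bar y}=|\lambda|$. If the ends of $I$ are odd multiples of $\pi/2$, every admissible $y$ satisfies
\[
\int_I(\bar y-a\sin t)(y-\bar y)\,dt=\int_I\big(|\lambda|-\lambda\dot y\big)\,dt\ge0 .
\]
Hence $y^I=\bar y$, which proves the claim.

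On $(\pi/2,\pi)$ the gradient along $y^*$ is negative, yet $u^*=-1$. The optimal output moves away from the pointwise minimizer in anticipation of its fall. No law $u=-\operatorname{sat}(k\nabla F)$ with $k>0$ can generate this trajectory. The regulator of Theorem \ref{th:main} converges to the optimum in both examples without knowing the amplitude or the frequency.

\section{Conclusion}\label{sec:conclusion}
For the two classes of convex problems in Assumption \ref{A:plant}, with a known plant and a measured state, gradient feedback reaches the trajectory that a perfect forecast would select, for every almost periodic exo-system. No model of the cost or the exo-system is required. Minimality and zero entropy of the exo-system are not sufficient. The theorem establishes solvability only: the regulator stores its past and solves problems of growing size, and we claim neither a rate of convergence nor Lyapunov stability. Rates, satisfaction of state constraints during the transient, and unknown underactuated plants remain open.

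\section{Appendix}

\subsection{Proof of Lemma \ref{lem:state}}
In Case (N), \eqref{eq:contr} and the convexity of $\V$ give
\[
|\delta x(t)|\le c\,\mathrm e^{-\sigma\ell}+c\int_{t-\ell}^t\big(|\delta u|+|\delta d|\big),
\]
which suffices because $y=u$.

In Case (L), suppose that the claim fails at $t=0$ with $\ell=c=j$ for every integer $j$. We obtain pairs with $|\delta x(0)|>\eps$ and $\int_{-j}^j(|\delta y|+|\delta d|)\le2R/j$. The functions $\delta x$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\delta x$ converges locally uniformly and $\delta u$ converges weak-$*$. The limit is a bounded pair $(x,u)$ on $\R$ with
\[
\dot x=Ax+Bu,\qquad Cx+Du=0,\qquad |x(0)|\ge\eps .
\]
Its Fourier transform, as a distribution, is annihilated by the matrix in \eqref{eq:rank}. That matrix has a left inverse that is smooth in $\Omega$. So the transform is zero and $x=0$, a contradiction.

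\subsection{Proof of Lemma \ref{lem:local}}
Write $\chi=\chi_{t,T}$. Constants denoted by $c$ do not depend on the intervals or on $T,\ell,\gamma$.

\emph{Case (L), repair of a defect.} Let $v=(x,u)$ be a $\V$-valued pair on an interval $I$, with $x$ Lipschitz. Its \emph{defect} is $\Delta=\dot x-Ax-Bu-d(w)$. We claim that, if $\int_I|\Delta|$ is small enough, there is an admissible $\hat v$ with
\begin{equation}\label{eq:repair}
\int_I|\hat v-v|\le c\int_I|\Delta| .
\end{equation}
Let $\bar v=(\bar x,\bar u)$ be the trajectory with margin $\varsigma$, let $\rho$ be the diameter of $\V$, and let $|\mathrm e^{A_Kt}|\le M\mathrm e^{-\sigma t}$ for $t\ge0$. For $0<\kappa\le\sigma/2$ and $N>0$ put
\[
\alpha(t')=N\int_I\mathrm e^{-\kappa|t'-t''|}|\Delta(t'')|\,dt'' .
\]
Then $|\dot\alpha|\le\kappa\alpha$, and $\alpha\le1$ if $\int_I|\Delta|\le1/N$. Define
\begin{align*}
\dot\zeta&=A_K\zeta+(1-\alpha)\Delta+\dot\alpha(\bar x-x),\quad\zeta(\min I)=0,\\
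\hat v&=(1-\alpha)v+\alpha\bar v-(\zeta,K\zeta).
\end{align*}
The pair $\hat v$ has zero defect. Using $\alpha(t'')\le\mathrm e^{\kappa|t'-t''|}\alpha(t')$ in the variation of constants formula gives
\[
|\zeta|\le M\Big(\frac1N+\frac{2\kappa\rho}{\sigma}\Big)\alpha .
\]
Fix $\kappa$ small and $N$ large so that $|(\zeta,K\zeta)|\le\varsigma\alpha$. Then $\hat v$ is a convex combination of $v$ and a point within $\varsigma$ of $\bar v$, so $\hat v\in\V$. Finally $|\hat v-v|\le(\rho+\varsigma)\alpha$ and $\int_I\alpha\le(2N/\kappa)\int_I|\Delta|$. This proves \eqref{eq:repair}.

\emph{Case (L), localization.} Let $z_i=y_i-\eta g_i$, and let $v_i^+$ be the updates. Optimality in \eqref{eq:updL} means that $\int(y_i^+-z_i)^\top(y_i^+-\hat y)\le0$ for every admissible output $\hat y$. Since $y_i^+-z_i$ is bounded, \eqref{eq:repair} gives
\begin{equation}\label{eq:penalty}
\int(y_i^+-z_i)^\top(y_i^+-Cx-Du)\le c\int|\Delta|
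\end{equation}
for every $\V$-valued pair $v=(x,u)$ as above with small defect. The smallness can be dropped, because replacing $v$ by $v_i^++\theta(v-v_i^+)$ multiplies both sides by $\theta\in(0,1]$.

Apply \eqref{eq:penalty} with $i=1$ to $v_1^+-\chi^2\delta v^+$, and with $i=2$ to $v_2^++\chi^2\delta v^+$. These pairs take values in $\V$, and their defects are $\mp(2\chi\dot\chi\,\delta x^++\chi^2\delta d)$. Put $Y=\|\delta y^+\|_{t,T}$ and $Z=\|\delta z\|_{t,T}$. Adding the two inequalities, and using $|\dot\chi|\le1/T$ and $|\delta d|\le c\gamma$, we find
\begin{equation}\label{eq:Y}
Y^2\le ZY+\frac cT\int\chi|\delta x^+|+cT\gamma .
\end{equation}

Apply Lemma \ref{lem:state} to the updates with a tolerance $\eps_0$, and let $\ell_0$ be its window length. Take $T\ge\max\{2,\ell_0\}$ and $\ell=T+\ell_0$. The weight $\chi$ changes by at most $\ell_0/T$ over a distance $\ell_0$. Also $\int\chi=T$ and $\int\chi|\delta y^+|\le\sqrt{2T}\,Y$. Fubini's theorem gives
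\[
\frac1T\int\chi|\delta x^+|\le\eps_0+c_0\big(T^{-1/2}Y+T^{-1}+\gamma\big),
\]
where $c_0$ depends on $\eps_0$ but not on $T$ or $\gamma$. Inserting this in \eqref{eq:Y} and enlarging $c_0$,
\[
Y\le Z+c_0T^{-1/2}+\sqrt{c\eps_0+c_0(T^{-1}+T\gamma)} .
\]
The map $y\mapsto y-\eta\nabla F(y,w)$ is $q$-Lipschitz, so $Z\le q\|\delta y\|_{t,T}+c\sqrt T\gamma$. Choosing $\eps_0$ small, then $T$ large, and then $\gamma$ small proves \eqref{eq:local}.

\emph{Case (N).} By \eqref{eq:contr}, states forget their initial values and costates forget their terminal values at rate $\sigma$. In particular all costates are uniformly bounded. Let $J$ be the cost functional on $[t-\ell,t+\ell]$, with exogenous signal $w_1$ and initial state $x_1(t-\ell)$. Comparing first the states and then the costates gives, on the support of $\chi$ and for $i=1,2$,
\[
|g_{u,i}+f_u^\top\lambda_i-\nabla J(u_i)|\le c\big(\mathrm e^{-\sigma(\ell-T)}+\gamma\big).
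\]

Next, $\nabla J(u_1)-\nabla J(u_2)=H\delta u$, where $H$ is the average of the second variation over the segment from $u_2$ to $u_1$. Thus $\|\mathrm{Id}-\eta H\|\le q$. Each second variation has the form
\[
\mathcal H_{uu}+\mathcal H_{ux}G+G^*\mathcal H_{xu}+G^*\mathcal H_{xx}G .
\]
Here $\mathcal H$ is the bounded Hessian of $F+\lambda^\top f$, and $G$ is the causal input-to-state operator of the linearized plant, whose kernel decays at rate $\sigma$. So $H$ is a uniformly bounded multiplication operator plus an integral operator whose kernel satisfies
\begin{equation}\label{eq:kernel}
|k(t',t'')|\le c\,\mathrm e^{-\sigma|t'-t''|} .
\end{equation}
The function
\[
(\chi H\delta u-H\chi\delta u)(t')=\int\big(\chi(t')-\chi(t'')\big)k(t',t'')\delta u(t'')\,dt''
\]
is bounded by $c/T$, because $\chi$ is $1/T$-Lipschitz. Its $L^1$ norm is at most $c$, because $\chi$ has total variation $2$. Its $L^2$ norm is therefore at most $cT^{-1/2}$. As the projection in \eqref{eq:updN} is pointwise nonexpansive,
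\[
\|\delta u^+\|_{t,T}\le q\|\delta u\|_{t,T}+\frac c{\sqrt T}
+c\sqrt T\big(\mathrm e^{-\sigma(\ell-T)}+\gamma\big).
\]
Choose $T$ large, then $\ell$ large and $\gamma$ small.

\subsection{Proof of Lemma \ref{lem:gre}}
Solutions of \eqref{eq:PI}, taken with their exact gradients, are bounded records with $y^+=y$. Consider two of them, on intervals that contain the window of Lemma \ref{lem:local}, with exogenous signals that are $\gamma$-close on it. Then \eqref{eq:local} gives
\[
[\delta y]_t\le2\|\delta y\|_{t,T}\le\frac{2\eps}{1-q}.
\]
Apply this, with a smaller tolerance, on the unit intervals that cover the window of Lemma \ref{lem:state}. It follows that $|\delta x(t)|$ is also arbitrarily small, once the common window is long enough and the exogenous signals are close enough on it.

For a fixed $w(\cdot)$, the outputs $y^I$ are therefore Cauchy in $L^2_{\rm loc}$, and the states $x^I$ are locally uniformly Cauchy. The limits $y^*$ and $x^*$ do not depend on the initial states prescribed in Case (N). In that case $u^*=y^*$, and in Case (L) we take for $u^*$ a weak-$*$ cluster point of the inputs. Since $\V$ is closed and convex, $(x^*,u^*)$ is an admissible trajectory with output $y^*$.

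The estimates are uniform, which gives (i). The construction commutes with time shifts, and nearby values of $w(t)$ give nearby exogenous signals on any fixed window. This gives (ii). For (iii), take a solution of \eqref{eq:PI} as the second record in Lemma \ref{lem:local} and let its interval exhaust $\R$.

\subsection{Proof of Lemma \ref{lem:ap}}
By Assumption \ref{A:exo}, the uniform closure of the integer translates of $w(\cdot)$ is a compact abelian group $\mathcal G$, in which the multiples of the unit translate $e$ are dense. By Lemma \ref{lem:gre}(ii), there is a continuous $\Phi:\mathcal G\to L^2(0,1)$ with $p^*(k+\cdot)=\Phi(ke)$ for all integers $k$.

For a minimal rotation of a compact group, the averages of a continuous function converge uniformly to its Haar integral \cite{walters}. The functions $h\mapsto\|\Phi(h)-\Phi(h-h')\|^2$, indexed by $h'\in\mathcal G$, form a compact family. The convergence is therefore uniform in $h'$ as well, and
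\[
\big(Q(\tau)-1/\tau\big)^2=\int_{\mathcal G}\|\Phi(h)-\Phi(h-\tau e)\|^2\,dh .
\]
The points $\tau e$ return to every neighborhood of zero as $\tau\to\infty$, so $\inf Q=0$.

Let $Q(\tau_j)\to0$. Then $\tau_j\to\infty$. At every cluster point $h'$ of $\tau_je$ the integral vanishes. Haar measure has full support, so $\Phi=\Phi(\cdot-h')$. Uniform continuity of $\Phi$ now gives \eqref{eq:ap}.

\end{document}
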